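# Faster All-Pairs Optimal Refueling in Planar Networks and in Sparse Networks with Few Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-cost refueling between all pairs of vertices in a directed network with $n$ vertices, $m$ arcs of nonnegative fuel consumption, and $r$ distinct fuel prices. We give exact deterministic algorithms that take $\tilde O(n^2\sqrt{r(m+n)})$ time in general, and $\tilde O(n^{8/3})$ time on planar networks with arbitrary prices. Both allow any bound on the number of stops. Under the combinatorial clique conjecture, no combinatorial algorithm improves polynomially on $\min\{n^3,\,n^2\sqrt{r(m+n)}\}$ for general networks, at any density and any number of prices.

## 1 Introduction

A vehicle with a bounded tank must cross a network in which fuel prices differ from place to place. It has to choose a route and decide how much to buy at each station, possibly with at most $k$ stops. Khuller, Malekian and Mestre [7] solved the all-pairs problem in $O(n^4)$ time, and Papadopoulos and Christofides [12] solved the single-source $k$-stop problem in $O(kn^2+n^2\log n)$ time. Lin [9] reduced the all-pairs problem to shortest paths in a transition graph on empty-tank and full-tank states. This gives $O(n^3)$ time, or $O(n^3\log k)$ time with the stop bound.

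Dorfman, Kaplan, Tarjan, Thorup and Zwick [4] obtained a similar reduction that also covers electric cars, and built the transition graph by min-plus products. With the recent algorithms of Alman and Vassilevska Williams [2], their reduction yields $\tilde O(n^{2.998})$ expected time for nonnegative real data. Later refinements include $\tilde O(n^{2.9964})$ for polynomially bounded integers [13]. None of these all-pairs bounds benefits from a sparse network, because the transition graph is dense. Dorfman et al. ask whether $O(mn)$ time is possible.

In this paper, we first show that all arcs of the transition graph can be relaxed without examining most of them. We then combine this with the hub-set technique of [3, 6, 14]. With or without a stop bound, we solve the all-pairs problem exactly and deterministically

1. in $\tilde O(n^2\sqrt{r(m+n)})$ time when there are $r$ distinct prices, and
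2. in $\tilde O(n^{8/3})$ time on planar networks, for any prices.

Here $\tilde O$ hides factors polylogarithmic in $n$. The first bound is truly subcubic when $r(m+n)\le n^{2-\varepsilon}$. It is $\tilde O(n^{5/2})$ when $m=O(n)$ and $r=O(1)$, even if every vertex is a station. Neither bound depends on the sizes of the numbers or uses fast matrix multiplication. We claim no improvement for nonplanar networks with $rm\ge n^2$, and we do not treat negative consumption.

Finally, we show that the dependence on both $m$ and $r$ is conditionally optimal for combinatorial algorithms, by a reduction from minimum-weight clique. In particular, under the combinatorial clique conjecture, such algorithms need $n^{3-o(1)}$ time for unrestricted prices even when $m=O(n)$. For them, this answers the question of [4] in the negative.

## 2 The All-Pairs Refueling Problem

**Definition 1. (Networks).** An instance consists of a directed graph $G=(V,A)$ without parallel arcs, fuel limits $L<U$, a consumption in $[0,U-L]$ for each arc, and prices $P:V\to[0,\infty]$. A *station* is a vertex of finite price, and $r\ge1$ is the number of distinct finite prices. We write
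$$n=|V|,\qquad m=|A|,\qquad C=U-L,\qquad \mu=m+n\log n,$$
and $d(u,v)$ for the least consumption of a walk from $u$ to $v$. Fuel levels are measured above $L$, so they lie in $[0,C]$.

**Definition 2. (States and policies).** A *state* is a pair $(u,a)\in V\times[0,C]$. A *policy* from $y=(u,a)$ to $z=(v,b)$ is a walk from $u$ to $v$ with a nonnegative purchase at each visit to a station, the two ends included. The level must start at $a$, stay in $[0,C]$, and end at $b$ or higher. A *stop* is a visit with a positive purchase. The least cost of a policy with at most $k$ stops is $\mathrm{OPT}_k(y,z)$.

**Definition 3. (The all-pairs problem).** We are given $k\ge1$ and a set $\Sigma$ of $\sigma=O(n)$ states that contains $(v,0)$ and $(v,C)$ for every $v$. The task is to compute $\mathrm{OPT}_k(y,z)$ for all $y,z\in\Sigma$.

**Remark.** This includes the all-pairs $[L,L]$ and $[*,L]$ problems of [9], and it also allows a prescribed final level at every destination. Arithmetic operations and comparisons have unit cost. One run of Dijkstra's algorithm, with arbitrary initial labels, takes $O(\mu)$ time. We use the conventions $\min\emptyset=\infty$ and $0\cdot\infty=\infty$.

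## 3 Combinatorial Properties of Transitions

We first recall the transition graph. We then show that, once states and stations are suitably sorted, most of its capacity constraints can be ignored.

**Definition 4. (The transition matrix).** For states $y=(u,a)$, $z=(v,b)$ and a vertex $w$, put
$$\delta(y,w)=C-a+d(u,w),\qquad \delta(w,z)=d(w,v)+b,\qquad \delta(y,z)=C-a+d(u,v)+b.$$
Thus $\delta(y,w)$ is the free space in the tank on arrival at $w$, and $\delta(w,z)$ is the fuel needed on leaving $w$. A pair is *in range* if its $\delta$-value is at most $C$. Set $T(y,z)=0$ if $\delta(y,z)\le C$. Otherwise set
$$T(y,z)=\min\{P(w)(\delta(y,w)+\delta(w,z)-C):\ \delta(y,w)\le C,\ \delta(w,z)\le C\},$$
where $w$ ranges over stations. Powers and products of the $\Sigma\times\Sigma$ matrix $T$ are min-plus.

The next lemma is the reduction of [9], in the form used in [4]. The exchange argument goes back to [7].

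**Lemma 1. (Policies and powers of $T$).** On $\Sigma\times\Sigma$ we have $\mathrm{OPT}_k=T^k$.

*Proof.* A policy without stops exists exactly when $\delta(y,z)\le C$. Suppose $\delta(y,z)>C$. A policy whose only stop is $w$ arrives there with at most $C-\delta(y,w)$ units and leaves with at least $\delta(w,z)$ units. So both pairs are in range, and the purchase is at least $\delta(y,w)+\delta(w,z)-C\ge\delta(y,z)-C>0$. Shortest paths attain this amount. Hence $\mathrm{OPT}_1=T$.

Policies can be concatenated, since a vehicle that has more fuel than planned can buy less. Hence $\mathrm{OPT}_k\le T^k$.

Conversely, take a policy with $j\le k$ stops. The matrix $T$ has zero diagonal, so $T^k\le T^j$, and we may assume $j\ge2$. Let $g_i$ be the level on leaving stop $i$, and let $\lambda_i$ be the consumption until stop $i+1$. Varying $g_i$ within $[\lambda_i,C]$ shifts fuel between these two purchases, preserves every other $g_{i'}$, and changes the cost affinely. For $i=1,\dots,j-1$, move $g_i$ without increasing the cost until $g_i\in\{\lambda_i,C\}$ or a purchase vanishes. If a purchase vanishes, start again with fewer stops.

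In the end, the vehicle is full or empty at some vertex between any two consecutive stops. Cutting at these states gives at most $k$ one-stop policies between states of $\Sigma$. So the cost is at least the corresponding entry of $T^k$. ∎

The powers of $T$ are constant from $\sigma-1$ on. We therefore assume $k\le\sigma$, and $k=\sigma$ is the problem without a stop bound.

Our basic task is to compute, for labels $D:\Sigma\to[0,\infty]$, the product
$$(DT)(z)=\min_{y\in\Sigma}\,\bigl(D(y)+T(y,z)\bigr).$$

**Definition 5. (Keys and blocks).** For a station $w$ and a state $z\in\Sigma$, put
$$\beta(w)=\min\{D(y)+P(w)\delta(y,w):\ \delta(y,w)\le C\},$$
$$\eta(z)=\min\Bigl(\{D(y):\delta(y,z)\le C\}\cup\{\beta(w):\delta(w,z)\le C\}\Bigr).$$
Form a list containing each state $y$ as a *source* with key $D(y)$, each station $w$ with key $\beta(w)$, and each state $z$ as a *target* with key $\eta(z)$. Discard items with infinite keys. Sort the rest by increasing key, with targets first among equal keys. Cut the list into consecutive *blocks*, and let $Y_j$ be the set of sources in block $j$. Define $h_0(w)=\infty$ and
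$$h_j(w)=\min\{D(y)+P(w)\delta(y,w):\ y\in Y_1\cup\dots\cup Y_j,\ \delta(y,w)\le C\}.\tag{1}$$

**Lemma 2. (The first leg needs no range test).** If $h_{j-1}(w)<\infty$, then
$$h_j(w)=\min\Bigl\{h_{j-1}(w),\ \min_{y\in Y_j}\bigl(D(y)+P(w)\delta(y,w)\bigr)\Bigr\}.$$

*Proof.* The source attaining $h_{j-1}(w)$ is in range of $w$, and its label is no larger than any label in $Y_j$. So $h_{j-1}(w)\le D(y)+P(w)C$ for every $y\in Y_j$. A source out of range therefore cannot lower the minimum. ∎

**Lemma 3. (The second leg needs no range test).** If $\eta(z)=\infty$, then $(DT)(z)=\infty$. Otherwise, if the target $z$ lies in block $j$, then $(DT)(z)$ is the least of

- (a) $\eta(z)$;
- (b) $D(y)+T(y,z)$, over sources $y\in Y_j$ that precede $z$;
- (c) $h_{j-1}(w)+P(w)(\delta(w,z)-C)$, over all stations $w$ that follow $z$ in the list.

*Proof.* If some $D(y)+T(y,z)$ is finite, then one of the two sets defining $\eta(z)$ contains a finite number. This proves the first claim. For the second, note that a source or station preceding $z$ has key strictly less than $\eta(z)$. By the definition of $\eta$,

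$(*)$ *no source or station preceding $z$ is in range of $z$.*

We first show that no candidate is below $(DT)(z)$. The value (a) is a label $D(y)$ plus the cost of a policy from $y$ to $z$ that either makes no stop or fills the tank once. So it is at least $(DT)(z)$ by Lemma 1. The claim is clear for (b).

Consider a finite candidate (c), and let $y$ attain $h_{j-1}(w)$. By $(*)$ we have $\delta(y,z)>C$. If $\delta(w,z)\le C$, the candidate is at least $D(y)+T(y,z)$ by Definition 4. If $\delta(w,z)>C$, it is at least $h_{j-1}(w)\ge\beta(w)\ge\eta(z)$, because $w$ follows $z$.

It remains to show that some candidate attains $(DT)(z)$. Suppose $(DT)(z)<\eta(z)$, and let $y$ attain $(DT)(z)$. Then $D(y)<\eta(z)$, so $y$ precedes $z$. If $y\in Y_j$, the value appears in (b). Otherwise $y$ lies in an earlier block. By $(*)$, $T(y,z)$ is attained at a station $w$ with $\delta(y,w)\le C$ and $\delta(w,z)\le C$. This station has a finite key, and it follows $z$ by $(*)$. Its candidate (c) is at most $D(y)+T(y,z)$. ∎

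## 4 Solving the All-Pairs Refueling Problem

We first compute and store $d$ in $O(n\mu)$ time, so that each $\delta$-value is available in constant time. Fix an integer block size $K$ with $1\le K\le n$. Lemmas 2 and 3 leave two kinds of unconstrained minimization.

**Definition 6. (Priced searches).** An *inward search* takes a set $Y$ of at most $K$ states with labels $D$. For every station $w$ it returns $\min_{y\in Y}(D(y)+P(w)\delta(y,w))$. An *outward search* takes labels $h$ on some stations and a set $Z$ of at most $K$ states. For every $z\in Z$ it returns $\min_w(h(w)+P(w)\delta(w,z))$. Both searches also return minimizers. Let $Q$ bound the time of either search, in $G$ and in the reverse of $G$.

**Lemma 4. (Complexity of priced searches).** We can achieve $Q=O(r\mu)$. If $G$ is planar, we can achieve $Q=O(n\sqrt K\log n+K^2)$ after $O(n\log n)$ preprocessing.

*Proof.* For each price $p$, multiply all consumptions by $p$ and run Dijkstra's algorithm once. In an inward search, each $y=(u,a)$ gives $u$ the initial label $D(y)+p(C-a)$, and we read the results at the stations of price $p$. In an outward search, we start from the labeled stations of price $p$, and for $z=(v,b)$ we add $pb$ to the result at $v$. This proves the first bound.

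For the second, we use Frederickson's division [5]. In $O(n\log n)$ time, the edges of a connected planar graph can be partitioned into $O(n/K)$ regions, each with $O(K)$ vertices and $O(\sqrt K)$ boundary vertices. A boundary vertex is one shared with another region. To apply this, we ignore directions and add edges for connectivity if necessary.

If $w$ is a boundary vertex, put $\partial(w)=\{w\}$. Otherwise let $\partial(w)$ be the boundary of its region. There are $O(n/\sqrt K)$ boundary vertices, and $\sum_w|\partial(w)|=O(n\sqrt K)$.

Call a state *near* $w$ if its vertex and $w$ are non-boundary vertices of the same region. Each state is near $O(K)$ stations, so we evaluate all near pairs directly in $O(K^2)$ time. For every other pair, each path between the state's vertex and $w$, in either direction, meets $\partial(w)$. We treat these pairs at each boundary vertex $x$ as follows, omitting infinite terms.

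- In an inward search, build the lower envelope of the lines $p\mapsto D(y)+p\,\delta(y,x)$ for $y\in Y$. For each station $w$ with $x\in\partial(w)$, evaluate it at $P(w)$ and add $P(w)d(x,w)$.
- In an outward search, build the lower envelope of the lines $\lambda\mapsto h(w)+P(w)(d(w,x)+\lambda)$ for the labeled stations with $x\in\partial(w)$. For each $z\in Z$, evaluate it at $\delta(x,z)$.

By the triangle inequality, no value obtained is below the required minimum. The value of a pair that is not near is matched or improved at a vertex $x$ on its shortest path. In total there are $O(n\sqrt K)$ lines and evaluations, each costing $O(\log n)$ time. ∎

**Algorithm 1.** Multiplying a vector by the transition matrix.

**Input:** labels $D$, the distances $d$, and the matrix $T$.

**Output:** $DT$, with a minimizing source for each finite entry.

**Steps:**

1. Compute $\beta$ and $\eta$.
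2. Form the list of Definition 5 and cut it into $O(n/K)$ blocks of at most $K$ items.
3. Compute all values $h_j(w)$.
4. For each block $j$, evaluate Lemma 3 at its targets. Enumerate the candidates (b), and the candidates (c) whose station lies in block $j$. Obtain the least remaining candidate (c) by one outward search, with labels $h_{j-1}(w)-P(w)C$ on the stations of later blocks.

**Theorem 1. (Complexity of a product).** Algorithm 1 takes $O(F)$ time, where
$$F=(n/K)(Q+\mu)+nK.$$
The same holds for products with the transpose of $T$. The matrix $T$ itself, with its minimizing stations, can be computed in $O(nF)$ time.

*Proof.* Correctness follows from Lemma 3.

For step 3, process the blocks in order. At block $j$, perform one inward search from $Y_j$. Also run Dijkstra's algorithm once from $Y_j$, with initial labels $C-a$, to learn which stations are in range of some member of $Y_j$. If $h_{j-1}(w)$ is finite, Lemma 2 gives $h_j(w)$. If it is infinite and $w$ is in range of a member of $Y_j$, evaluate (1) by scanning $Y_j$. Otherwise $h_j(w)=\infty$. Each station causes at most one scan in the entire process, so step 3 takes $O(F)$ time.

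In step 1, apply the same procedure to the sorted list of sources alone. Its last vector is $\beta$. To find $\min\{\beta(w):\delta(w,z)\le C\}$ for every $z$, sort the stations by $\beta$ and cut them into groups of $K$. Run Dijkstra's algorithm from each group. For each $z$, scan only the first group that has a member in range of $z$. The other minimum in $\eta(z)$ is found in the same way from the sources. All this takes $O(F)$ time.

Step 2 takes $O(n\log n)$ time, and step 4 takes $O(K^2+Q+n)$ time per block.

Minimizers are carried along. We keep the old minimizer on ties in Lemma 2, and we prefer (a) on ties in Lemma 3. The proofs of those lemmas show that no station out of range is then selected.

For the transpose, reverse all arcs and map each state $(v,b)$ to $(v,C-b)$. This interchanges the two legs in Definition 4, so the new instance has the transposed matrix.

Finally, row $y$ of $T$ is the product $DT$ for $D(y)=0$ and $D=\infty$ elsewhere. Here $y$ is the only source, and we end a block immediately after it. No candidate (b) then exists, so this computation never consults $T$. ∎

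It remains to obtain $T^k$ from few products. For unrestricted shortest paths, this is done by the hub sets of Ullman and Yannakakis [14], Bernstein's hierarchy [3], and the deterministic construction of Karczmarz and Sankowski [6]. We follow [6], keeping a window of consecutive powers at each level in order to respect the stop bound.

**Lemma 5. (Powers from vector products).** The matrix $T^k$ can be computed deterministically with $O(\sigma\log\sigma\log 2k)$ products of a vector with $T$ or its transpose, and $O(\sigma)$ further time per product. An optimal walk for any finite entry can then be recovered in $O(k)$ time.

*Proof.* View $T$ as a weighted digraph on $\Sigma$. A walk from $y$ to $z$ with $i\ge1$ arcs is *minimal* if its cost equals $T^i(y,z)$ and this is less than $T^{i-1}(y,z)$. Minimal walks repeat no state, and their nontrivial subwalks are minimal. Replacing a subwalk by a minimal walk with the same ends and the same number of arcs preserves minimality.

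Call $S\subseteq\Sigma$ an *$h$-hub set* if every minimal $h$-arc walk has such a replacement that meets $S$. Let $h^*$ be the least power of two with $h^*\ge k$. We construct $h$-hub sets $S_h$ of size $O((\sigma/h)\log\sigma)$ for $h=1,2,4,\dots,h^*$.

Take $S_1=\Sigma$. Given $S_h$, perform $h$ successive products from each $x\in S_h$. For each $z$ with $T^h(x,z)<T^{h-1}(x,z)$, record one minimal $h$-arc walk. Let $S_{2h}$ be a greedy hitting set of the recorded walks. There are at most $\sigma^2$ of them, and each greedy choice hits at least an $h/\sigma$ fraction of those remaining. This gives the size bound. The greedy procedure takes $O(|S_h|\sigma h)$ time.

To verify the hub property, take a minimal $2h$-arc walk. Replace its first $h$ arcs so that they meet some $x\in S_h$. Then replace the $h$ arcs after $x$ by the recorded walk with the same ends. The result meets $S_{2h}$.

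Now let $I_h$ be the set of integers $j$ with $\max(0,k-2h)\le j\le k$. For $h=h^*,h^*/2,\dots,1$, we compute row $x$ and column $x$ of $T^j$ for all $x\in S_h$ and $j\in I_h$. For $h=h^*$, we use $k$ products in each direction from each $x$.

For $h<h^*$, fix $x\in S_h$ and put $j_0=\max(0,k-4h)$. For $j\in I_{2h}$, define $B_j(x)=0$, $B_j(x')=T^j(x,x')$ for $x'\in S_{2h}$, and $B_j=\infty$ elsewhere. These values are known from the columns at level $2h$. Compute
$$D_{j_0}=B_{j_0},\qquad D_j=\min\{B_j,\ D_{j-1}T\}\quad(j_0<j\le k).$$
By induction, $D_j\ge T^j(x,\cdot)$. We claim equality for $j\in I_h$. Among the cheapest walks from $x$ to $z$ with at most $j$ arcs, take one with fewest arcs. It is trivial or minimal.

- If it has at most $2h$ arcs, then it has at most $j-j_0$ arcs, since $j_0=0$ or $j-j_0\ge2h$. The recurrence therefore accounts for it, starting from the zero label at $x$.
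- Otherwise we may assume that it meets some $x'\in S_{2h}$ with $i\le2h$ arcs remaining. Then $j-i\in I_{2h}$, and $B_{j-i}(x')$ is at most the cost of the part before $x'$. The next $i$ products account for the rest.

Columns are computed symmetrically. Level $h=1$ gives $T^k$. There are $O(\log 2k)$ levels, each using $O(h|S_h|)=O(\sigma\log\sigma)$ products. Every finite stored entry is trivial, is copied from the level above, or extends an entry with a smaller $j$ by one arc. Following these pointers recovers a walk in $O(k)$ time. ∎

**Theorem 2. (Complexity of the all-pairs problem).** The problem of Definition 3 can be solved exactly and deterministically in

1. $O\bigl(n^2\sqrt{r(m+n\log n)}\,\log n\,\log 2k\bigr)$ time in general;
2. $O(n^{8/3}\log^2 n\,\log 2k)$ time if $G$ is planar.

Afterwards, an optimal policy for any feasible pair can be listed in $O(k)$ time, as a sequence of waypoints and purchases joined by shortest paths.

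*Proof.* Compute $d$, then $T$ by Theorem 1, and then $T^k$ by Lemma 5. By Lemma 1 this solves the problem, in $O(n\mu+nF\log n\log 2k)$ time. The recovered walk and the stations stored with $T$ give the policy.

For the first bound, suppose $r\mu\le n^2$ and take $K=\lceil\sqrt{r\mu}\rceil$. Lemma 4 gives $F=O(n\sqrt{r\mu})$, and $n\mu=O(n^2\sqrt\mu)$. If $r\mu>n^2$, direct evaluation of $T$ and of the products already meets the bound.

For the second, take $K=\lceil n^{2/3}\rceil$. Then $Q=O(n^{4/3}\log n)$ and $F=O(n^{5/3}\log n)$. ∎

**Corollary 1. (Approximation with arbitrary prices).** Let $\Pi$ be the ratio of the largest finite price to the smallest positive price, and let $0<\varepsilon\le1$. For all feasible pairs, policies within a factor $1+\varepsilon$ of optimal can be found in $\tilde O\bigl(n^2\sqrt{(m+n)(1+\varepsilon^{-1}\log\Pi)}\bigr)$ time. They respect the fuel limits and the stop bound exactly.

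*Proof.* Raise each positive finite price by a factor of at most $1+\varepsilon$, so that $O(1+\varepsilon^{-1}\log\Pi)$ distinct prices remain. This does not affect feasibility. Apply Theorem 2. ∎

## 5 Conditional Optimality of the General Bound

**Definition 7. (Minimum-weight clique).** We are given $\kappa$ parts, each a copy of $[N]=\{0,\dots,N-1\}$. Every pair of vertices from different parts has an integer weight in $[0,W]$. The task is to find the least total weight of a choice of one vertex from each part. For tuples $x,v$ from disjoint groups of parts, $\omega(x,v)=\sum_{i,j}\omega_{ij}(x_i,v_j)$ is the total weight between them, and $\omega(x)$ is the total weight within $x$.

**Remark.** Detecting a $\kappa$-clique is a special case with $W=1$. The *combinatorial clique conjecture* states that, for every constant $\kappa\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $\kappa$-clique in $O(N^{\kappa-\varepsilon})$ time; see [1]. As usual, "combinatorial" informally excludes fast matrix multiplication and related algebraic methods. Our reduction is unconditional and applies to all algorithms.

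We group parts into tuples as in [11], and change tuples one coordinate at a time as in [10]. We force a particular path by convexity, as in the hub-labeling lower bound of [8]. Convexity leaves a large bilinear term in the distances, which we then cancel with fuel prices.

Fix constants $0\le\rho\le t$ with $t\ge1$. Put $B=4N$, and for $x\in[N]^t$ put $\langle x\rangle=\sum_{j<\rho}x_jB^j$, with coordinates numbered from $0$.

**Lemma 6. (Couplers).** Take two disjoint groups of $t$ parts and an integer $\Lambda>t^2W$. There is an acyclic graph with an input for each $x\in[N]^t$ and an output for each $v\in[N]^t$, in which the distance from $x$ to $v$ is
$$\omega(x,v)-2\Lambda\langle x\rangle\langle v\rangle.$$
It has $O(N^t)$ vertices and $O(N^{t+1}+N^{2t-\rho})$ arcs. Its arc lengths are integers of absolute value $O(\Lambda B^{2\rho})$, and every input–output path has $2\rho+1$ arcs.

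*Proof.* The vertices are $t$-tuples arranged in $2\rho+2$ layers. A path from $x$ to $v$ has three phases.

1. For $j=\rho-1,\dots,0$, replace $x_j$ by any $g_j$ with $g_j-x_j\in[N]$.
2. In one arc, replace all coordinates $\rho,\dots,t-1$ by those of $v$.
3. For $j=0,\dots,\rho-1$, replace $g_j$ by any $v_j\in[N]$ with $g_j-v_j\in[N]$.

Each layer has $O(N^t)$ vertices. Phases 1 and 3 have $O(N^{t+1})$ arcs, and phase 2 has $O(N^\rho N^{2(t-\rho)})$ arcs.

Write $\langle x\rangle_j=\sum_{i\le j}x_iB^i$. Give the two arcs for coordinate $j$ the preliminary lengths
$$g_jB^j\bigl(g_jB^j-2\langle x\rangle_j\bigr)\quad\text{in phase 1},\qquad -2g_jB^j\langle v\rangle_j\quad\text{in phase 3},$$
and give the middle arc length $0$. Each length is determined by the ends of its arc. With $S_j=\langle x\rangle_j+\langle v\rangle_j$ and $S_{-1}=0$, the two lengths for coordinate $j$ sum to
$$(g_jB^j-S_j)^2-S_j^2.$$
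We have $S_j=(x_j+v_j)B^j+S_{j-1}$ and $0\le S_{j-1}<B^j/2$. So the sum is uniquely minimized at $g_j=x_j+v_j$, where it equals $S_{j-1}^2-S_j^2$. These minima telescope to $-(\langle x\rangle+\langle v\rangle)^2$.

Add $\langle x\rangle^2$ to the arcs leaving input $x$ and $\langle v\rangle^2$ to the arcs entering output $v$. Then multiply all lengths by $\Lambda$. The path with $g_j=x_j+v_j$ for all $j<\rho$ now has length $-2\Lambda\langle x\rangle\langle v\rangle$. Every other path from $x$ to $v$ is longer by at least $\Lambda$.

Finally, add the following nonnegative terms, again determined by the ends of the arc:

- to the phase 1 arc for $j$, add $\omega_{ij}(x_i,g_j-x_j)$ for all $i$ with $i\le j$ or $i\ge\rho$;
- to the middle arc, add $\omega_{ij}(x_i,v_j)$ for all $i,j\ge\rho$;
- to the phase 3 arc for $i$, add $\omega_{ij}(g_i-v_i,v_j)$ for all $j$ with $j<i$ or $j\ge\rho$.

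On the distinguished path each pair $(i,j)$ is counted once, for a total of $\omega(x,v)<\Lambda$. That path therefore remains shortest. ∎

**Theorem 3. (Reduction from minimum-weight clique).** Fix integers $0\le\rho\le t\le\ell$ with $t\ge1$, and let $\kappa=2\ell+t$. From a minimum-weight $\kappa$-clique instance we can build, in time linear in its size, an acyclic network with
$$n=O(N^\ell),\qquad m=O(N^\ell+N^{t+1}+N^{2t-\rho}),\qquad r=O(N^\rho).$$
Its data are integers polynomial in $N$ and $W$, and each path visits at most three stations. If $\rho=0$, there is only one price. The minimum clique weight can be obtained in $O(N^{2\ell})$ time from the optimal costs between empty-tank states.

*Proof.* Write a clique as $(b,x,z,v,c)$, where $x,z,v\in[N]^t$ and $b,c\in[N]^{\ell-t}$. Identify $b$ and $c$ with integers in $[M]$, where $M=N^{\ell-t}$. Let $\Lambda=\kappa^2W+1$ and $R=\max_x\langle x\rangle$. Build a first coupler from $x$ to $z$ and a second from $z$ to $v$.

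Choose a polynomially bounded integer $p$ larger than $10\Lambda R^3$, than $20MR$, and than every absolute arc length in the couplers. Add $p$ to each coupler arc. All lengths become positive, and each input–output distance grows by $E=(2\rho+1)p$. Put
$$H=100(\rho+1)(R+1)\Lambda p,\qquad C=(5M+1)H-1,\qquad \Gamma=5MH+E,$$
$$\tau(z)=(R-\langle z\rangle)(2\Lambda p+\Gamma/p).$$
Each $\tau(z)$ is a nonnegative integer.

Add stations $s_{b,x}$ of price $p+\langle x\rangle$, $u_{b,z}$ of price $p$, and $w_{c,z}$ of price $p-R+\langle z\rangle$. Add vertices $o_z$ and $q_{c,v}$. No other vertex is a station. The remaining arcs are as follows, and all consumptions lie in $[0,C]$.

| Arc | Consumption |
|---|---|
| $s_{b,x}\to$ input $x$ of coupler 1 | $Hb$ |
| output $z$ of coupler 1 $\to u_{b,z}$ | $H(5M-b)+2\Lambda p\langle z\rangle$ |
| $u_{b,z}\to o_z$ | $2Hb+\omega(b,z)+\omega(z)+\tau(z)$ |
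| $o_z\to w_{c,z}$ | $2H(M-c)+\omega(z,c)$ |
| $w_{c,z}\to$ input $z$ of coupler 2 | $Hc$ |
| output $v$ of coupler 2 $\to q_{c,v}$ | $H(5M-c)+2\Lambda(p-R)\langle v\rangle$ |

The size bounds follow from Lemma 6.

A route from $s_{b,x}$ to $q_{c,v}$ passes through $u_{b',z}$ and $w_{c',z}$ for some $b',z,c'$. Write $\xi=\langle x\rangle$, $\zeta=\langle z\rangle$ and $\nu=\langle v\rangle$. The least consumptions of its three legs are
$$\begin{aligned}
\lambda_1&=H(5M+b-b')+e_1, & e_1&=E+\omega(x,z)+2\Lambda\zeta(p-\xi),\\
\lambda_2&=2H(M+b'-c')+e_2, & e_2&=\omega(b',z)+\omega(z)+\omega(z,c')+\tau(z),\\
\lambda_3&=H(5M+c'-c)+e_3, & e_3&=E+\omega(z,v)+2\Lambda\nu(p-R-\zeta).
\end{aligned}$$
Our constants give $0\le e_1,e_3<H$. They also give
$$0\le e_2\le\Lambda+R(2\Lambda p+2\rho+1)+5MRH/p<H/2.$$
Hence $\lambda_2\le C$ always holds, and all three legs fit in the tank exactly when $b'\ge b$ and $c'\le c$.

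Prices do not increase along the route. Starting empty, it is therefore optimal to buy exactly the next leg at each station. The cost is
$$(p+\xi)\lambda_1+p\lambda_2+(p-R+\zeta)\lambda_3.$$

If $b'>b$, lowering $b'$ by one increases $\lambda_1$ by $H$ and decreases $\lambda_2$ by more than $3H/2$. Since $p+\xi<3p/2$, the cost falls. Likewise, if $c'<c$, raising $c'$ by one lowers the cost. An optimal route thus has $b'=b$ and $c'=c$, and its three purchases cost
$$\begin{aligned}
&(p+\xi)(\Gamma+\omega(x,z))+2\Lambda\zeta(p^2-\xi^2),\\
&2pH(M+b-c)+p\bigl(\omega(b,z)+\omega(z)+\omega(z,c)\bigr)+(R-\zeta)(2\Lambda p^2+\Gamma),\\
&(p-R+\zeta)(\Gamma+\omega(z,v))+2\Lambda\nu\bigl((p-R)^2-\zeta^2\bigr).
\end{aligned}$$
Their sum is $\Phi+p\,\Omega+\Delta$, where
$$\begin{aligned}
\Phi&=(2p+\xi)\Gamma+2pH(M+b-c)+2\Lambda p^2R+2\Lambda(p-R)^2\nu,\\
\Omega&=\omega(b,z)+\omega(x,z)+\omega(z)+\omega(z,v)+\omega(z,c),\\
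\Delta&=\xi\,\omega(x,z)-(R-\zeta)\,\omega(z,v)-2\Lambda(\zeta\xi^2+\nu\zeta^2).
\end{aligned}$$
Here $\Phi$ does not depend on $z$, and $|\Delta|\le\Lambda R+4\Lambda R^3<p/2$. Subtracting $\Phi$ from the optimal cost, dividing by $p$ and rounding therefore gives $\min_z\Omega$.

The quantity $\Omega$ is the weight of all clique edges that touch $z$. Add the weight within $(b,x,v,c)$ and minimize over the $N^{2\ell}$ pairs $(s_{b,x},q_{c,v})$. ∎

**Corollary 2. (Tightness for all densities and numbers of prices).** Fix $1\le\varphi\le2$, $0\le\psi\le1$ and $\varepsilon>0$, and let
$$e=\min\{3,\ 2+(\varphi+\psi)/2\}.$$
Suppose the all-pairs problem can be solved in $O(n^{e-\varepsilon})$ time when $m=O(n^\varphi)$ and $r=O(n^\psi)$, either without a stop bound or for some $k\ge3$. Then, for some constant $\kappa$, minimum-weight $\kappa$-clique with polynomially bounded weights can be solved in $O(N^{\kappa-1})$ time. If the assumed algorithm is combinatorial, the combinatorial clique conjecture is false.

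*Proof.* By lowering $\psi$ if necessary, assume $\varphi+\psi\le2$. Take an integer $\ell\ge\max(4,5/\varepsilon)$, and put $\rho=\lfloor\psi\ell\rfloor$ and $t=\lfloor(\varphi+\psi)\ell/2\rfloor$. Then $\rho\le t\le\ell$ and $2t-\rho\le\varphi\ell+1$.

Pad the network of Theorem 3 with isolated vertices to $n=\Theta(N^{\ell+1})$. It has $m=O(n^\varphi)$ and $r=O(n^\psi)$. Since $e\ell\le\kappa+1$, the assumed algorithm takes time $O(N^{\alpha})$ with
$$\alpha=(\ell+1)(e-\varepsilon)\le\kappa+4-\varepsilon\ell\le\kappa-1.$$
The reduction is combinatorial and takes $O(N^{2\ell})\le O(N^{\kappa-1})$ time. ∎

Theorem 2, together with the cubic algorithm of [9], attains the exponent $e$. The restriction to combinatorial algorithms is necessary, since [2] and [4] already give an exponent slightly below $3$. For unrestricted algorithms, the reduction shows what an $O(mn)$ bound would entail.

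**Corollary 3. (Consequences of an $O(mn)$ algorithm).** An $O(mn)$-time algorithm for the all-pairs problem would solve minimum-weight $3\ell$-clique, with polynomially bounded weights, in $O(N^{2\ell+1})$ time for every $\ell\ge1$. Even for a single fuel price, it would solve minimum-weight $5$-clique with such weights in $O(N^4)$ time.

*Proof.* Apply Theorem 3 with $\rho=t=\ell$, and with $(\rho,t,\ell)=(0,1,2)$. ∎
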